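# The Cost of Representing Rational Choice with Utility Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free neural networks map an assortment directly to choice probabilities, whereas architectures such as RUMnets obey random utility maximization (RUM) by construction. Both can approximate every RUM model. We show that RUMnets can do so as compactly as model-free networks, up to a polynomial, if and only if NEXP ⊆ P/poly, a collapse that is widely believed to be false. Barring this collapse, every efficiently simulable RUM architecture fails almost completely. For each assortment size $\kappa\ge2$, there are small and exactly rational model-free networks on which all of its polynomial-size members have expected total variation error above $1-\kappa^{-c}$, where $c>0$ is an absolute constant. Under a standard derandomization hypothesis, doing better requires size exponential in the number of attributes. The cause is dependence among the offered products. When they are drawn independently, we convert any model-free network on product attributes into a polynomially larger RUMnet that is essentially as accurate for every rational ground truth. In between, the overhead is exponential in the total correlation of the assortment, and this is tight under the same hypothesis.

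## 1. Introduction

A firm that wants to predict how customers choose can use a neural network in two ways. It can feed the whole assortment to a *model-free* network that outputs choice probabilities. Alternatively, it can use networks to give each product a random utility and let the customer take the best one. The second design guarantees consistency with random utility maximization (RUM), on which welfare analysis and much of assortment planning rely.

If customers do maximize utility, this guarantee appears to be free. McFadden and Train (2000) showed that mixed logit models approximate all RUM models, and Aouad and Désir (2022) obtained a similar result for their RUMnet architecture. Neither result says how large the approximating utility functions must be. The first question raised by Aouad and Désir is whether a compact architecture can approximate the whole RUM class *efficiently*. They also ask how such an architecture compares with model-free methods.

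By counting, most rankings of a large product space have no short description of any kind. Efficiency must therefore be measured against the complexity of the behavior being modeled, and the two questions become one. Suppose that the choice probabilities of a rational population are computed by a small network. Is there also a small network of utilities that produces them?

**Preview of our results.** The answer depends on how assortments are formed.

| Assortments | Does polynomial overhead suffice? | Result |
|---|---|---|
| Arbitrary | If and only if NEXP ⊆ P/poly | Theorem 1 |
| Independent products, no customer attributes | Yes | Theorem 3(a) |
| Independent products, with customer attributes | Yes for fixed assortment size and accuracy; in general, if and only if NP ⊆ P/poly | Theorem 3(b, c) |
| Total correlation $I$, no customer attributes | Up to a factor $e^{O(I)}$ at fixed accuracy | Theorem 4 |

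The first line is our main result. The obstruction applies to every architecture that is rational by construction and can be simulated efficiently. It is present for binary choices. For large assortments, it leaves an error that approaches the maximum possible, although the target is exactly rational and a small model-free network has no error at all. Since it concerns representation, neither more data nor better training removes it.

Our size lower bounds are conditional, and Theorem 1 shows that the condition is necessary. Under a stronger but standard hypothesis, the required size is exponential (Theorem 2) and the last line of the table is tight. We also show that checking a compact choice model for rationality is NEXP-complete.

The positive results need no complexity assumption and no assumption on the true utilities. We rebuild a utility for each product from the predictions of the model-free network on assortments in which that product faces a few fixed rivals.

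**Directly related literature.** Chang et al. (2022) characterize when random-coefficient models are universal, without size bounds. Farias et al. (2013), Chierichetti et al. (2021), and Aouad and Désir (2022, Proposition 3) show that few latent classes suffice, but each class remains an unrestricted ranking or utility function. Almanza et al. (2022) and Chierichetti et al. (2023) fit a RUM to all assortments of a fixed size in time polynomial in the number of products. In our setting that number is exponential. Recent expressiveness results for neural choice models use targets that violate RUM (Xiao and Jia 2026). We know of no earlier superpolynomial separation on rational targets. Tests of RUM on explicitly listed data are studied by Kitamura and Stoye (2018), Smeulders et al. (2021), and Chang et al. (2026).

The lower bounds build on multi-prover proofs (Ben-Or et al. 1988a, Babai et al. 1991) and on zero-knowledge probabilistically checkable proofs, or PCPs (Dwork et al. 1992, Kilian et al. 1997, Gur et al. 2025). Our Lemma 2 is a variant of the latter. We prove it because we need local distributions that are exactly computable and mutually consistent on all instances. It uses the polynomial secret sharing of Ben-Or et al. (1988b) and the observation of Gur et al. that local re-encodings preserve zero knowledge. Our choice experiments adapt the multi-prover system of Feige (1998) and the feedback arc set reduction of Karp (1972).

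The upper bounds combine conditional gradient steps, used for choice models by Jagabathula et al. (2020), with sampling techniques for dense problems (Goldreich et al. 1998, Arora et al. 1999). The coarsening of a ranking into a few levels also appears in Chierichetti et al. (2023).

## 2. Model-Free and RUM-Consistent Architectures

### 2.1 RUM discrete choice models

Products have attributes $x\in\mathcal X=\{0,1\}^d$, and customers have attributes $z\in\mathcal Z\subseteq\{0,1\}^{d_z}$. This covers categorical attributes as well as numerical ones recorded with finite precision. We omit $z$ when $d_z=0$. An *assortment* is a list $A=(x_1,\dots,x_\kappa)$ of $\kappa\ge2$ distinct products. A *choice model* assigns to each $(z,A)$ a probability vector $\pi(z,A)$ over the $\kappa$ positions.

For $u:\mathcal X\to\mathbb R$, let $c_u(A)$ be the uniform distribution on the positions that maximize $u(x_i)$. A choice model is a *RUM* if, for each $z\in\mathcal Z$, there is a random function $u$ with $\pi(z,\cdot)=\mathbb E[c_u]$. Equivalently, $\pi(z,\cdot)$ is a mixture of rankings of $\mathcal X$.

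Two models are *$\epsilon$-close* if their total variation distance is at most $\epsilon$ at every $(z,A)$. For a distribution $\mathcal D$ over assortments, we also use the weaker measure

$$
\mathrm{err}_{\mathcal D}(\pi,\pi')=\mathbb E_{A\sim\mathcal D}\big[\mathrm{TV}(\pi(A),\pi'(A))\big].
$$

### 2.2 Networks and their size

A *network* is a feed-forward ReLU network of any depth, with affine outputs and real parameters. It has *size* at most $W$ if it has at most $W$ nodes and edges, inputs included, and its parameters lie in $[-2^W,2^W]$.

We compare two architectures from Aouad and Désir (2022). A *vanilla neural network* (VNN) applies a softmax to the $\kappa$ outputs of a network with input $(z,x_1,\dots,x_\kappa)$. A *RUMnet* is the model

$$
\pi(z,A)=\frac1{K^2}\sum_{k_1=1}^K\sum_{k_2=1}^K
\mathrm{softmax}\Big(N_U\big(x_i,N_{\epsilon_{k_1}}(x_i),z,N_{\nu_{k_2}}(z)\big)\Big)_{i\in[\kappa]}.
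$$

Its size is the total size of its $2K+1$ networks. Every RUMnet is a RUM, because the softmax is generated by independent Gumbel shocks.

The following routine facts, proved in Appendix A, let us move between networks and Boolean circuits.

**Fact 1.** *Let $\eta\in(0,1)$.*

*(a) A Boolean circuit of size $s$ is computed exactly by a network of size $O(s)$.*

*(b) A VNN or RUMnet of size $W$ is $\eta$-close to one whose parameters have $\mathrm{poly}(W,\log(1/\eta))$ bits. A rational probability vector within $\eta$ of the output of the latter can be computed in time $\mathrm{poly}(W,\kappa,\log(1/\eta))$.*

*(c) If a circuit of size $s$ computes integers $u_k(x,z)$ for $k\in[K]$, then $\frac1K\sum_kc_{u_k(\cdot,z)}$ is $\eta$-close to a RUMnet of size $\mathrm{poly}(s,K,\log(\kappa/\eta))$.*

### 2.3 General RUM-consistent architectures

Our lower bounds use only two features of RUMnets: they are always rational, and they can be simulated.

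**Definition 1.** Fix $\kappa$. A *RUM-consistent architecture* is a set of strings $\theta$, recognizable in polynomial time, with two properties.

1. Each $\theta$ states a dimension $d\le|\theta|$ and denotes a RUM $\pi_\theta$ on $\{0,1\}^d$.
2. Given $(\theta,A,\eta)$, a randomized algorithm runs in time $\mathrm{poly}(|\theta|,1/\eta)$ and draws a position whose law is within total variation $\eta$ of $\pi_\theta(A)$.

RUMnets with rounded parameters are one example. Others include neural mixed logit and probit models, nested logit models, and any model that generates utilities from attributes and random noise by a circuit.

## 3. Expressive Power of Compact RUM Architectures

### 3.1 The main equivalence

NEXP is the class of problems solvable in nondeterministic exponential time, and P/poly is the class solvable by polynomial-size circuits. The conjecture NEXP ⊄ P/poly follows from the familiar conjecture that satisfiability has no polynomial-size circuits.

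**Theorem 1.** *There is an absolute constant $c>0$ for which the following statements are equivalent.*

*(i) There is a polynomial $p$ such that, for all $\epsilon\in(0,1)$, every RUM that is $\epsilon$-close to a VNN of size $W$ is $3\epsilon$-close to a RUMnet of size $p(W,1/\epsilon)$.*

*(ii) There are a size $\kappa\ge2$, a RUM-consistent architecture, and a polynomial $p$ with the following property. For every VNN $P$ of size $W$ that is a RUM and has no customer attributes, and for every $\mathcal D$, some $\theta$ with $|\theta|\le p(W)$ satisfies*

$$
\mathrm{err}_{\mathcal D}(P,\pi_\theta)\le1-\kappa^{-c}.
$$

*(iii) NEXP ⊆ P/poly.*

Statement (i) is the efficient version of the universal approximation property of RUMnets. Statement (ii) asks for far less, since it allows any architecture and a very large average error. Uniform guessing already has error at most $1-\kappa^{-1}$, so the threshold is optimal up to the value of $c$.

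The result also applies to the log-likelihood loss. By the inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, an error above $1-\kappa^{-c}$ implies an excess loss above $c\ln\kappa-\ln2$. Uniform guessing has excess loss at most $\ln\kappa$.

For a quantitative bound we use the following hypothesis. It holds if some problem solvable in time $2^{O(n)}$ needs circuits of size $2^{\Omega(n)}$ (Impagliazzo and Wigderson 1997).

**Hypothesis D.** The acceptance probability of a Boolean circuit can be estimated to within $1/10$ in deterministic polynomial time.

**Theorem 2.** *Assume Hypothesis D. Fix $\kappa\ge2$ and a RUM-consistent architecture. For some $a>0$ and infinitely many $d$, there are a VNN $P$ of size $d^{O(1)}$ that is a RUM on $\{0,1\}^d$ and an efficiently samplable $\mathcal D$ such that*

$$
\mathrm{err}_{\mathcal D}(P,\pi_\theta)\le1-\kappa^{-c}\quad\Longrightarrow\quad|\theta|\ge2^{ad}.
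$$

*For RUMnets with real parameters, a bound of the same form holds for the largest of the $2K+1$ networks, regardless of $K$.*

Thus, in the worst case, no architecture improves by more than a polynomial on tabulating a utility for each of the $2^d$ products. Adding latent classes does not help.

### 3.2 Rational behavior that hides its utilities

The utility of a product cannot depend on what else is offered. The separated provers of a multi-prover proof face the same restriction, so a RUM can act as a proof. We make that proof zero-knowledge, which allows its observable behavior to be computed without knowing it.

A *formula* is a conjunction of clauses, each on three distinct Boolean variables. It is *$\gamma$-unsatisfiable* if every assignment violates at least a fraction $\gamma$ of the clauses. Throughout, $\gamma$ is the absolute constant of the PCP theorem stated in Appendix A. A circuit $\Gamma$ describes a formula of *order* $n$ if it maps $j\in\{0,1\}^n$ to the $j$th clause, with variables named by $n$-bit strings.

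A *test* is a random pair $(A,G)$ of an assortment and a set of its positions. A model *passes* the test if its choice from $A$ falls in $G$.

**Lemma 1.** *There is an absolute constant $c>0$ such that, for each fixed $\kappa\ge2$, there are numbers $p_1,p_0$ with $p_1-p_0>1-\kappa^{-c}$ and a polynomial-time algorithm that does the following. Given $\Gamma$ of order $n$, it outputs a sampler for a test and a circuit for a choice model $P_\Gamma$ on $\{0,1\}^d$, where $d=\Theta(n)$ depends only on $n$ and $\kappa$. Moreover:*

1. *The probabilities of $P_\Gamma$ lie in a fixed finite set of positive rationals, and $P_\Gamma$ passes with probability at least $p_1$.*
2. *If the formula is satisfiable, then $P_\Gamma$ is a latent-class logit model.*
3. *If the formula is $\gamma$-unsatisfiable, then every RUM passes with probability at most $p_0$.*

For large $\kappa$, the test is a version of the red bus and blue bus problem. Each customer finds exactly one product in $G$ attractive. The assortment also contains many rivals, which can be attractive only in one common rare event. Utilities built from a satisfying assignment coordinate these rivals, so that they draw little demand. Without such an assignment, many rivals get independent chances to win, and together they take almost all the demand.

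The lemma also determines the cost of checking a model-free predictor for rationality.

**Corollary 1.** *Fix $\kappa\ge2$. Given a circuit for a choice model, it is NEXP-complete to decide whether the model is a RUM or is not $(1-\kappa^{-c})$-close to any RUM, under the promise that one of these holds.*

Since NP ≠ NEXP, rational models do not always have short, efficiently checkable certificates of even approximate rationality. This consequence is unconditional. The proofs for this section are in Appendix B.

## 4. Compact RUMnets for Weakly Dependent Assortments

### 4.1 Independent products

Let $z\sim\mu_z$ and, independently, let $x_1,\dots,x_\kappa$ be independent draws from a distribution $\mu$. Both distributions are arbitrary. Lists with a repeated product are discarded, and errors are measured by

$$
\|f\|^2=\mathbb E\Big[\mathbf 1\{x_1,\dots,x_\kappa\text{ distinct}\}\sum_{i=1}^\kappa f_i(z,x_1,\dots,x_\kappa)^2\Big].
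$$

**Theorem 3.** *Let $P$ be any VNN of size $W$, and let $\epsilon\in(0,1)$. There is a RUMnet $\hat\pi$ such that*

$$
\|\hat\pi-\pi\|\le\|P-\pi\|+\epsilon\qquad\text{for every RUM }\pi .
$$

*(a) Without customer attributes, $\hat\pi$ has size $\mathrm{poly}(W,1/\epsilon)$.*

*(b) In general, $\hat\pi$ has size $2^{\mathrm{poly}(\kappa/\epsilon)}\,\mathrm{poly}(W)$.*

*(c) The bound in (b) can always be replaced by $\mathrm{poly}(W,1/\epsilon)$ if and only if NP ⊆ P/poly.*

The polynomials are absolute, so the bound in (a) is polynomial in the assortment size and the dimension simultaneously. The network $P$ need not be rational, and the true utilities may be arbitrarily complex.

In the construction, each latent class stores ratings for a small sample of *anchor* products. To value a new product, it asks $P$ how that product fares against the anchors and selects the rating that best explains the answers.

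### 4.2 Dependent products

We measure the dependence in an assortment distribution by

$$
I(\mathcal D)=\min_\mu\ \mathrm{KL}\big(\mathcal D\,\big\|\,\mu^{\otimes\kappa}\big).
$$

When products are listed in random order, this is their total correlation, which for $\kappa=2$ is their mutual information.

**Theorem 4.** *Let $P$ be a VNN of size $W$ that is a RUM and has no customer attributes. For every $\mathcal D$ and $\epsilon\in(0,1)$, there is a RUMnet $\hat\pi$ with $\mathrm{err}_{\mathcal D}(P,\hat\pi)\le\epsilon$ and size*

$$
W^{O(1)}\,e^{O((I(\mathcal D)+1)/\epsilon)}.
$$

*Under Hypothesis D, for fixed $\kappa$ and $\epsilon\le1-\kappa^{-c}$, no bound of the form $W^{O(1)}e^{o(I(\mathcal D))}$ is valid.*

Hence polynomial overhead is guaranteed up to $I(\mathcal D)=O(\log W)$ at fixed accuracy. The proofs for this section are in Appendix C.

## 5. Conclusion

Universal approximation theorems suggest that imposing RUM on a rational population costs nothing. For independently drawn products described by their attributes, this is true up to a polynomial. For general assortments it is false unless NEXP ⊆ P/poly, and no change of architecture repairs it. Theorem 1 also shows that if any RUM-consistent architecture were efficient, RUMnets would be too.

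Our results concern the worst case. The hard populations are artificial, the constant $c$ is small, and we have not optimized the polynomials or restricted network depth. It remains open whether the dependence created by practical recommendation policies produces a visible gap, and whether the factor $1/\epsilon$ in the exponent of Theorem 4 is needed.

---

# Appendix

Appendix A states the published results that we use and proves Fact 1. Appendices B and C prove the results of Sections 3 and 4.

## A. Preliminaries

### A.1 Results from the literature

**(T1) PCP theorem** (Arora et al. 1998, Ben-Sasson et al. 2005). There is an absolute $\gamma>0$ such that every language $L$ in nondeterministic time $2^{|y|}$ has a polynomial-time map $y\mapsto\Gamma(y)$ with the following properties. The formula described by $\Gamma(y)$ is satisfiable if $y\in L$ and $\gamma$-unsatisfiable otherwise. Its order is $\Theta(|y|)$ and depends only on $|y|$. For $L\in\mathrm{NP}$, the order can be taken to be $O(\log|y|)$.

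**(T2) Bivariate testing** (Polishchuk and Spielman 1994). Consider a grid $S\times S$, where $S$ is a subset of a field. Assign a univariate polynomial of degree at most $D$ to each row and each column. Suppose that rows and columns disagree on less than a fraction $\delta^2$ of the grid, and that $|S|>2\delta|S|+2D$. Then some polynomial of degree at most $D$ in each variable agrees with both on all but a fraction $2\delta^2$ of the grid.

**(T3) Assignment testers** (see Dinur 2007). There is an absolute $\rho>0$ such that every nonempty $S\subseteq\{0,1\}^m$ has a formula, in $m$ input variables and some auxiliary variables, with two properties. Every input in $S$ extends to a satisfying assignment. Every assignment whose input is at relative Hamming distance $\delta$ from $S$ violates at least a fraction $\rho\delta$ of the clauses.

In (T1) and (T3), constraints of constant size have been rewritten as clauses, which changes only the constants.

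**(T4) Parallel repetition** (Raz 1998). In the *clause–variable game*, a uniform clause and a uniform variable of that clause are drawn. One player sees the clause and names one of its seven satisfying local assignments. The other sees the variable and names a bit. They win if they agree. For a $\gamma'$-unsatisfiable formula, they win with probability at most $1-\gamma'/3$. They win all of $k$ independent, simultaneously played copies with probability at most $\zeta^k$, where $\zeta<1$ depends only on $\gamma'$.

**(T5) Easy witnesses** (Impagliazzo et al. 2002; see also Williams 2013). Let MA be the class of languages with polynomial-length proofs that can be checked in randomized polynomial time. Then NEXP ⊆ P/poly if and only if NEXP = MA. Moreover, if NEXP ⊆ P/poly, the following holds for every verifier that runs in time $2^{\mathrm{poly}(|y|)}$. Whenever the verifier accepts some witness for $y$, it accepts one that is the truth table of a circuit of size $\mathrm{poly}(|y|)$.

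**(T6) Time hierarchy** (Seiferas et al. 1978). Some language in nondeterministic time $2^{|y|}$ is not in nondeterministic time $2^{|y|/2}$.

### A.2 Proof of Fact 1

Part (a) follows from $a\wedge b=\mathrm{ReLU}(a+b-1)$ and $\neg a=1-a$.

For (b), induction over the nodes shows that all values are bounded by $2^{O(W^2)}$, and that moving each parameter by at most $\delta\le1$ moves them by at most $2^{O(W^2)}\delta$. With parameters rounded to $b$ fractional bits, exact evaluation uses numbers of $O(W^2+Wb)$ bits. The softmax is Lipschitz and can be approximated in polynomial time after subtracting its largest input.

For (c), let $N_{\epsilon_k}$ be zero, let $N_{\nu_k}$ output the bits of $k$, and let $N_U$ output $\ln(\kappa/\eta)\,u_k(x,z)$. Since the scores are integers, the softmax puts total mass at most $\eta$ outside the maximizers and treats the maximizers equally. ∎

## B. Proofs of Section 3

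### B.1 A preliminary result

The next lemma re-encodes a formula so that any few variables of a random solution can be simulated without finding a solution. It is essential that $\gamma'$ does not depend on $s$.

**Lemma 2.** *There is an absolute $\gamma'>0$ such that the following holds for each fixed $s$. Every formula $\Phi$ of order $n$, described by $\Gamma$, yields a formula $\Psi$ and distributions $\lambda_J$ on $\{0,1\}^J$, one for each set $J$ of at most $s$ variables of $\Psi$, with these properties.*

1. *Clauses and variables of $\Psi$ have names of $n+O(1)$ bits. Given $\Gamma$, one can in polynomial time recognize names, read a named clause, draw a uniform clause, and compute $\lambda_J$. The probabilities lie in a finite set of rationals that depends only on $s$.*
2. *For $J\subseteq J'$, the distribution $\lambda_J$ is the marginal of $\lambda_{J'}$. Every clause with all its variables in $J$ is satisfied with probability one under $\lambda_J$.*
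3. *If $\Phi$ is satisfiable, then all the $\lambda_J$ are marginals of a single distribution.*
4. *If $\Phi$ is $\gamma$-unsatisfiable, then $\Psi$ is $\gamma'$-unsatisfiable.*

*Proof.* Let $t=s+1$, let $\mathbb F$ be a fixed prime field with more than $100t$ elements, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Write clause $j$ of $\Phi$ as "$w_{i_h}=e_h$ for some $h\in\{1,2,3\}$."

**Step 1: Polynomial constraints.** Introduce a symbol $F_i$ with degree bound $t$ for each variable $w_i$, and a symbol $H_j$ with degree bound $3t$ for each clause. Each symbol $E$ has unknown *rows* $E(a,\cdot)$ and *columns* $E(\cdot,b)$, indexed by $a,b\in\mathbb F^*$. These are univariate polynomials within the degree bound, and we call them *lines*.

Constraint $(j,a,b)$ reads row $a$ and column $b$ of each of $F_{i_1},F_{i_2},F_{i_3},H_j$. It requires that each row agree with the corresponding column at $(a,b)$, and that the rows satisfy

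$$
a\,H_j(a,0)=\prod_{h=1}^3\big(F_{i_h}(a,0)-e_h\big).\tag{1}
$$

Fix arbitrary values for all lines. Call a symbol $E$ *good* if its rows and columns disagree on less than 1% of $\mathbb F^*\times\mathbb F^*$. For a good symbol, (T2) with $\delta=1/10$ gives a bivariate polynomial $\bar E$ that agrees with the rows on at least 98% of the grid. A row different from $\bar E(a,\cdot)$ differs from it on at least half of $\mathbb F^*$, so at most 4% of the rows are different. Set $w_i=1$ if $F_i$ is good and $\bar F_i(0,0)=1$, and set $w_i=0$ otherwise.

Suppose that less than 1% of the constraints of clause $j$ fail. Then its four symbols are good, and their bivariate polynomials satisfy (1) for at least 83% of the values $a\in\mathbb F^*$. Both sides have degree at most $3t+1$ in $a$, so they coincide identically. Setting $a=0$ shows that $w$ satisfies clause $j$. Hence, if $\Phi$ is $\gamma$-unsatisfiable, at least a fraction $\gamma/100$ of all constraints fail.

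**Step 2: Local simulation.** We now let the symbols be random bivariate polynomials, within their degree bounds in each variable. For $R\subseteq\mathbb F^*$ with $|R|\le t$, define the law $\Lambda_R$ as follows. The $F_i$ are independent and uniform. Given them, the $H_j$ are independent and uniform subject to (1) for all $a\in R$.

If $\Phi$ has a satisfying assignment $w$, define also a law $\Lambda^w$. The $F_i$ are independent and uniform subject to $F_i(0,0)=w_i$. The right side of (1) then vanishes at $a=0$, so we can draw the $H_j$ independently and uniformly subject to (1) holding identically in $a$.

**Claim 1.** *Let $R\subseteq R'$ and $C$ be subsets of $\mathbb F^*$ of size at most $t$. The rows indexed by $R$ and the columns indexed by $C$ have the same joint law under $\Lambda_R$, under $\Lambda_{R'}$, and under $\Lambda^w$ when it is defined.*

To see this, let

$$
Z(X,Y)=\prod_{a\in R}(1-X/a)\prod_{b\in C}(1-Y/b).
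$$

Adding a multiple of $Z$ to a symbol does not change the lines in question. Start from $\Lambda_{R'}$ or $\Lambda^w$, and add $Z(X,Y)p_j(X)$ to $H_j$, where the $p_j$ are independent and uniform of degree at most $3t-|R|$.

Condition on the $F_i$. The coefficients of $H_j$ that involve $Y$ were uniform and independent of $H_j(X,0)$, and they remain so. The polynomial $Z(X,0)p_j(X)$ is uniform among those of degree at most $3t$ that vanish on $R$. Therefore the new $H_j(X,0)$ is uniform subject to (1) on $R$. The conditional law of the $H_j$ is now the same as under $\Lambda_R$, and it depends on the $F_i$ only through their rows in $R$. This settles the case of $\Lambda_{R'}$.

In the case of $\Lambda^w$, also add an independent uniform scalar multiple of $Z$ to each $F_i$. Since $Z(0,0)=1$, this makes $F_i$ uniform, which proves the claim.

**Step 3: Boolean encoding.** Encode the possible values of each line by a Hadamard code of a common length, which has relative distance $1/2$. For each constraint, apply (T3), with fresh auxiliary variables, to the set of encodings of its satisfying 8-tuples of lines. Only finitely many such sets occur, so by repeating clauses we can give all these formulas the same number of clauses. Their conjunction is $\Psi$.

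Given any assignment of $\Psi$, decode each line to a value with a nearest codeword. If the decoded values violate a constraint, then every satisfying input differs from the actual input in at least a quarter of the bits of one of the eight lines. At least a fraction $\rho/32$ of the clauses of that constraint then fail. Property 4 follows with $\gamma'=\gamma\rho/3200$.

For each constraint, fix a satisfying extension of each satisfying input, and an arbitrary extension of the other inputs. Each variable of $\Psi$ becomes a function of lines that involve at most one row index and one column index. Define $\lambda_J$ as the law of the variables in $J$ under $\Lambda_R$, where $R$ is any set of size at most $t$ that contains their row indices.

By Claim 1, the choice of $R$ does not matter, the $\lambda_J$ are consistent, and property 3 holds. If a clause within $J$ comes from constraint $(j,a,b)$, we may include $a$ in $R$, because $t=s+1$. That constraint then holds surely, and so does the clause. This gives property 2. Finally, $\lambda_J$ is computed by enumerating the values of at most $4s$ polynomials of bounded degree over a fixed field, which gives property 1. ∎

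### B.2 Proof of Lemma 1

**Step 1: The choice model.** We apply Lemma 2 with $s=3k\kappa$, where $k$ is chosen below as a function of $\kappa$ and $\gamma'$ alone.

A *query* $v$ is a $k$-tuple whose entries are clauses or variables of $\Psi$. An *answer* $a$ gives a satisfying local assignment for each clause entry and a bit for each variable entry. A query has at most $7^k$ answers. Given an assignment $\omega$, an answer is *true* if it agrees with $\omega$ in every entry.

In both constructions below, a product encodes a query, an answer, and a tag. We encode products by strings of a common length $d=\Theta(n)$ and leave at least $\kappa$ strings unused. All unused strings are *dummy* products. Each product has a positive rational logit weight that depends only on its tag and on whether its answer is true. Dummies have a fixed weight.

The logit probabilities on an assortment $A$ depend on a set $J$ of at most $s$ coordinates of $\omega$. Let $P_\Gamma(A)$ be their expectation under $\lambda_J$. By Lemma 2, this model is computable in polynomial time and takes finitely many positive rational values. If $\Phi$ is satisfiable, it is a latent-class logit model with one class for each $\omega$. It remains to specify the weights and the test. Since every RUM is a mixture of rankings, it suffices to prove property 3 for a single ranking.

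**Step 2: Large assortments.** Let $\zeta$ be the constant of (T4) for $\gamma'$. For an integer $N\ge2$, let $r=N^2$, and let $k$ be the least integer with

$$
r^2\Big(\frac{3+\zeta}4\Big)^k\le\frac1N.\tag{2}
$$

Then $r7^k\le N^{C}$ for an absolute constant $C$. For large $\kappa$, take $N=\lfloor\kappa^{1/C}\rfloor$. Products are triples $(i,v,a)$ with tag $i\in[r]$. A product has weight $\kappa N$ if its answer is true, and all other products have weight 1.

The test is drawn as follows.

1. Draw $k$ independent pairs, each consisting of a uniform clause and a uniform variable of that clause.
2. Form queries $v_1,\dots,v_r$. In each coordinate, each query independently receives the clause or the variable with probability $1/2$ each. Any answer to $v_i$ assigns values to the $k$ drawn variables. Call this vector in $\{0,1\}^k$ its *projection*.
3. Draw a uniform $i^*\in[r]$, and draw a set $S\subseteq\{0,1\}^k$ that contains each vector independently with probability $1/N$.
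4. Offer all products $(i^*,v_{i^*},a)$, and let $G$ be their positions. For $i\ne i^*$, offer the products $(i,v_i,a)$ whose projection lies in $S$. Add dummies to reach size $\kappa$.

We first bound the passing probability of $P_\Gamma$. Condition on the first two stages, and let $J$ be the set of variables in $v_1,\dots,v_r$. By consistency, $P_\Gamma(A)$ is an average over $\omega\sim\lambda_J$, drawn independently of $S$ and $i^*$. Each query has exactly one true answer, and the true answers share one projection. With probability $1-1/N$ this projection is outside $S$. In that event the only true product on offer is in $G$, and it is chosen with probability at least $1-1/N$. We may thus take $p_1=1-2/N$.

Now suppose that $\Psi$ is $\gamma'$-unsatisfiable, and fix a ranking. Let $a_i(v)$ be the answer $a$ for which $(i,v,a)$ ranks highest. For $i\ne i'$, let $T$ be the set of coordinates in which $v_i$ receives the clause and $v_{i'}$ receives the variable. Condition on the coin flips of stage 2 and on the pairs drawn outside $T$. The maps $a_i$ and $a_{i'}$ then define strategies for $|T|$ simultaneous copies of the clause–variable game. By (T4), the projections of $a_i(v_i)$ and $a_{i'}(v_{i'})$ coincide with overall probability at most

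$$
\mathbb E\big[\zeta^{|T|}\big]=\Big(\frac{3+\zeta}4\Big)^k.
$$

By (2), the $r$ projections are distinct with probability at least $1-1/N$.

Condition on such an outcome of the first two stages, and sort the $r$ products $(i,v_i,a_i(v_i))$ by the ranking. The place $l$ of the product with tag $i^*$ is uniform. The ranking passes only if none of the $l-1$ products above it is offered. Their projections are distinct, so the conditional passing probability is at most

$$
\frac1r\sum_{l=1}^r\Big(1-\frac1N\Big)^{l-1}\le\frac Nr=\frac1N.
$$

We may thus take $p_0=2/N$. The gap $p_1-p_0=1-4/N$ exceeds $1-\kappa^{-1/(2C)}$ for all $\kappa$ above an absolute constant $\kappa_0>2$.

**Step 3: Small assortments.** For $2\le\kappa\le\kappa_0$, take $k=1$. Each query–answer pair $q$ gives two products, $q^+$ and $q^-$. Their weights are $(M^2,M)$ if the answer is true and $(1,M^3)$ otherwise, where $M$ is a large integer. Dummies have weight $1/M$.

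Draw a uniform clause and a uniform variable of it. Together they have $7+2$ query–answer pairs. Two of these *conflict* if they are different answers to the same query or if they disagree on the drawn variable. There are $21+1+7=29$ conflicts. Form a list of 67 comparisons:

- "$q^+$ over $q^-$," for each of the 9 pairs $q$;
- "$q^-$ over $\bar q^+$," for each of the 58 ordered conflicts $(q,\bar q)$.

The test picks one comparison uniformly, offers its two products with $\kappa-2$ dummies, and lets $G$ be the position of the product named first.

Under the local law of the clause's variables, exactly two pairs are true and they do not conflict. Hence, in 60 comparisons, the first product outweighs every other offered product by a factor of at least $M$. We may take $p_1=60/67-\kappa/M$.

Given a ranking, call $q$ *selected* if $q^+$ ranks above $q^-$. If $q$ and $\bar q$ conflict and both are selected, then one of their two conflict comparisons fails. Otherwise we would have the cycle $q^+\succ q^-\succ\bar q^+\succ\bar q^-\succ q^+$. Let $n_1$ and $n_2$ count the selected answers to the clause and to the variable, and let $n_{12}$ count the conflicts between these two groups. The number of comparisons that hold is at most

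$$
58+\Big(n_1-\binom{n_1}2\Big)+\Big(n_2-\binom{n_2}2\Big)-n_{12}.
$$

This is at most 60, and it equals 60 only if $n_1,n_2\ge1$ and $n_{12}=0$. In that case, players who give their first selected answer win the clause–variable game. So we may take $p_0=(60-\gamma'/3)/67$. For large $M$, the gap is at least $\gamma'/300$.

Finally, choose $c\in(0,1/(2C)]$ so small that $1-\kappa_0^{-c}<\gamma'/300$. ∎

### B.3 Proof of Theorem 1

Let $c$ be the constant of Lemma 1. Observe that $P_\Gamma$ is exactly a VNN of polynomial size. A circuit indicates which of the finitely many values each probability takes, a last affine layer outputs their logarithms, and the softmax returns $P_\Gamma$.

**(i) implies (ii).** Take $\kappa=2$ and the architecture of RUMnets with rounded parameters. Apply (i) to the RUM $P$ with $\epsilon=(1-2^{-c})/4$, and round the result to accuracy $\epsilon$ by Fact 1(b).

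**(ii) implies (iii).** By padding and (T5), it suffices to show that every language $L$ in nondeterministic time $2^{|y|}$ is in MA. Given $y$, apply (T1) and Lemma 1 with the value of $\kappa$ from (ii). The proof of membership is a string $\theta$ of polynomial length. The verifier checks that $\theta$ belongs to the architecture and has dimension $d$. It then estimates by simulation the probability that $\pi_\theta$ passes the test.

If $y\notin L$, this probability is at most $p_0$ for every $\theta$. If $y\in L$, then $P_{\Gamma(y)}$ is a RUM. Applying (ii), with $\mathcal D$ the law of the test assortment, gives a string $\theta$ whose passing probability is at least $p_1-(1-\kappa^{-c})$. This exceeds $p_0$ by a positive constant, so a constant number of simulations separates the two cases with probability at least $2/3$.

**(iii) implies (i).** Let the RUM $\pi$ be $\epsilon$-close to a VNN $P$ of size $W$. By Fact 1(b), a circuit $\tilde P$ of size $\mathrm{poly}(W,\log(1/\epsilon))$ is $\epsilon/10$-close to $P$.

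For $z\in\mathcal Z$, draw $K=O(\kappa d/\epsilon^2)$ rankings from a mixture that represents $\pi(z,\cdot)$. Apply Hoeffding's inequality and a union bound over the at most $2^{\kappa d+\kappa}$ pairs of an assortment and a set of positions. With positive probability, the empirical mixture is $\epsilon/10$-close to $\pi(z,\cdot)$, and hence $1.2\epsilon$-close to $\tilde P(z,\cdot)$.

Choose a rational $\tau\in[1.2\epsilon,1.3\epsilon]$ with $O(\log(2/\epsilon))$ bits. A *table* lists integers $u_k(x,z)\in[0,2^d)$ for all $k\in[K]$, $x\in\mathcal X$, and $z\in\{0,1\}^{d_z}$. It *fits* $z$ if $\frac1K\sum_kc_{u_k(\cdot,z)}$ is $\tau$-close to $\tilde P(z,\cdot)$. Let $N^*$ be the number of values $z$ that some table fits. These values include all of $\mathcal Z$. One table fits all of them, since different values of $z$ use different entries.

Consider the verifier whose input is $(\tilde P,1^K,\tau,N^*)$ and which accepts a table if it fits at least $N^*$ values of $z$. It runs in exponential time, and every accepted table fits all of $\mathcal Z$. By (T5), some accepted table is computed by a circuit of size $\mathrm{poly}(W,1/\epsilon)$. The corresponding model is $2.4\epsilon$-close to $\pi$. Fact 1(c) with $\eta=\epsilon/10$ turns it into the required RUMnet. ∎

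### B.4 Proofs of Theorem 2 and Corollary 1

Take $L$ from (T6). For $y\in L$, the model $P_{\Gamma(y)}$ is a RUM and a VNN of size $d^{O(1)}$, where $d=\Theta(|y|)$. Let $\mathcal D$ be the law of its test assortment.

Suppose that all but finitely many $y\in L$ admit a string $\theta$ with $|\theta|<2^{ad}$ and error at most $1-\kappa^{-c}$. A nondeterministic machine can guess $\theta$, write the verifier from the proof that (ii) implies (iii) as a circuit in its random bits, and apply Hypothesis D. This decides $L$ in time $(2^{ad}|y|)^{O(1)}$, with an exponent that does not depend on $a$. For small $a$, this contradicts (T6).

The argument uses only the passing probability of $\pi_\theta$. A RUMnet has a latent class $(k_1,k_2)$ that passes with at least the probability of the whole model. That class consists of three networks, and after rounding it still passes with probability a constant above $p_0$. The machine can guess this class alone, which proves the last assertion of Theorem 2.

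For Corollary 1, hardness follows from padding, (T1), and Lemma 1. Indeed, if the formula is $\gamma$-unsatisfiable, the passing probability of $P_\Gamma$ exceeds that of every RUM by more than $1-\kappa^{-c}$. For membership in NEXP, fix a positive rational $\tau<1-\kappa^{-c}$. Guess $O(\kappa d/\tau^2)$ rankings and check that their uniform mixture is $\tau$-close to the given model. By the sampling argument in B.3, such rankings exist whenever the model is a RUM. ∎

## C. Proofs of Section 4

### C.1 Utilities from anchors

Fix $z$ and omit it. Let $\langle\cdot,\cdot\rangle$ be the inner product associated with $\|\cdot\|$ at this $z$. Let $g:\mathcal X^\kappa\to[-1,1]^\kappa$ vanish on lists with a repeated product. We describe a simple utility function $u$ that nearly maximizes $\langle g,c_u\rangle$.

The construction has integer parameters $L$, $B$, and $m$, where $B$ is a power of two. For levels $\ell=(\ell_1,\dots,\ell_\kappa)\in[L]^\kappa$, let $\mathrm{top}(\ell)$ be the uniform distribution on the positions of the largest entries.

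An *anchor* consists of a uniform vacant position $i\in[\kappa]$ and, for each $j\ne i$, a rival $x_j\sim\mu$ and a uniform index $\beta_j\in[B]$, all independent. A *seed* consists of $m$ independent anchors for each block $b\in[B]$, together with an independent hash function $h:\mathcal X\to[B]$ whose values are uniform and $\kappa$-wise independent. For $h$ we use a truncated random polynomial of degree less than $\kappa$ over a binary field. It is computed by a circuit of size $\mathrm{poly}(d,\kappa,\log B)$. A *rating* assigns a level $\ell_j\in[L]$ to every rival in every anchor.

Given a product $x$ and a level $l$, fill the vacant position of an anchor of block $b$ by setting $x_i=x$ and $\ell_i=l$. The anchor's *score* is

$$
\mathbf 1\{\beta_j\ne b\text{ for all }j\ne i\}\ \ g(x_1,\dots,x_\kappa)\cdot\mathrm{top}(\ell)\ \in[-1,1].
$$

Let $v_b(x)$ be the smallest level that maximizes the average score over the $m$ anchors of block $b$. Define

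$$
u(x)=v_{h(x)}(x).\tag{3}
$$

**Lemma 3.** *For every $\eta\in(0,1)$, there are $L,B,m\le\mathrm{poly}(\kappa/\eta)$ such that, for every $g$, the rating can be chosen as a function of the seed so that*

$$
\mathbb E\,\langle g,c_u\rangle\ \ge\ \max_{\pi\text{ RUM}}\langle g,\pi\rangle-\eta .
$$

*Proof.* **Step 1: Coarsening.** The maximum is attained by a ranking. Let $\delta=2/(L-1)$. Cut this ranking greedily into consecutive intervals, each as long as possible subject to being a single product or having $\mu$-mass at most $\delta$. Two consecutive intervals have total mass above $\delta$, so there are at most $L$ intervals. Let $u^*:\mathcal X\to[L]$ number them in increasing order of preference.

Two distinct products of a random list share an interval with probability at most $\binom\kappa2\delta$. Hence $\langle g,c_{u^*}\rangle$ is within $\kappa^2\delta$ of the maximum.

**Step 2: Replacing one block at a time.** We rate the blocks in order. In block $b$, a rival $x_j$ receives level $v_{\beta_j}(x_j)$ if $\beta_j<b$, and level $u^*(x_j)$ otherwise.

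For $0\le b\le B$, let $V_b$ be the expectation of $g(A)\cdot\mathrm{top}(\ell)$ over a fresh list $A\sim\mu^{\otimes\kappa}$ and fresh independent uniform indices $\beta_1,\dots,\beta_\kappa$. Here $\ell_j=v_{\beta_j}(x_j)$ if $\beta_j\le b$, and $\ell_j=u^*(x_j)$ otherwise. In particular, $V_0=\langle g,c_{u^*}\rangle$.

Condition on the anchors of the blocks before $b$. For each $(x,l)$, the scores in block $b$ are then independent and identically distributed. Denote their mean by $\phi(x,l)$ and their average by $\hat\phi(x,l)$.

The experiments that define $V_b$ and $V_{b-1}$ differ only when some index equals $b$. Two or more indices do so with probability at most $\kappa^2/(2B^2)$. Summing over the possible positions of a single such index gives

$$
V_b-V_{b-1}\ \ge\ \frac\kappa B\,\mathbb E_{x\sim\mu}\big[\phi(x,v_b(x))-\phi(x,u^*(x))\big]-\frac{\kappa^2}{B^2}.
$$

Since $v_b(x)$ maximizes $\hat\phi(x,\cdot)$, the difference in brackets is at least $-2\max_l|\hat\phi(x,l)-\phi(x,l)|$. Each $\hat\phi(x,l)$ has variance at most $1/m$, so this maximum has expectation at most $\sqrt{L/m}$. Summing over $b$ yields

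$$
\mathbb E[V_B]\ \ge\ V_0-2\kappa\sqrt{L/m}-\kappa^2/B.
$$

**Step 3: Hashing.** On a list of distinct products, the values of $h$ are independent and uniform. On other lists, $g$ vanishes. Thus $\mathbb E_h\langle g,c_u\rangle=V_B$. It remains to choose $L$, $B$, and then $m$, so that each of $\kappa^2\delta$, $\kappa^2/B$, and $2\kappa\sqrt{L/m}$ is at most $\eta/3$. ∎

### C.2 Proof of Theorem 3

By Fact 1(b), a circuit $\tilde P$ of polynomial size outputs probability vectors with $\|\tilde P-P\|\le\epsilon/4$.

**Step 1: Conditional gradient.** Fix $z$. Let $f_z(q)$ be the squared distance between $q$ and $\tilde P$ at this $z$, and let $f_z^*$ be its minimum over RUMs. Start from the uniform model $q_0$. In round $k=1,\dots,K$, apply Lemma 3 with a fresh seed to $g_k=\tilde P-q_{k-1}$, set to zero on lists with repeats. This gives a function $u_k$, and we put

$$
q_k=q_{k-1}+\frac1k\,(c_{u_k}-q_{k-1})=\frac1k\sum_{j=1}^kc_{u_j}.
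$$

Expanding the square gives

$$
f_z(q_k)\le f_z(q_{k-1})-\frac2k\,\langle g_k,c_{u_k}-q_{k-1}\rangle+\frac2{k^2}.
$$

By convexity, $2\max_\pi\langle g_k,\pi-q_{k-1}\rangle\ge f_z(q_{k-1})-f_z^*$, where $\pi$ ranges over RUMs. Hence $e_k=\mathbb E[f_z(q_k)]-f_z^*$ satisfies $ke_k\le(k-1)e_{k-1}+2\eta+2/k$. It follows that

$$
e_K\le2\eta+\frac{2(1+\ln K)}K\le\frac{\epsilon^2}{32}\tag{4}
$$

for suitable $K$ and $1/\eta$, both polynomial in $1/\epsilon$.

**Step 2: A circuit with short advice.** The law of the seeds does not depend on $z$, so we use the same seeds for all customers. Let the *advice* $\sigma$ list all ratings, together with the values of $u_1,\dots,u_K$ on all rivals. Its length is $|\sigma|=\mathrm{poly}(\kappa/\epsilon)$.

With the seeds built in, a circuit of size $\mathrm{poly}(W,1/\epsilon)$ computes $u_1(x),\dots,u_K(x)$ in turn from $(x,z,\sigma)$, using (3). Indeed, each score in round $k$ needs only one evaluation of $\tilde P$, the values $u_j(x)$ for $j<k$, which are already computed, and values on rivals, which are read from $\sigma$. We let the same circuit define levels in $[L]$ for arbitrary strings $\sigma$. Every $\sigma$ then gives a RUM $q_{z,\sigma}=\frac1K\sum_kc_{u_k}$, and the correct advice gives $q_K$.

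**Step 3: Selecting the advice.** Draw $T$ independent validation lists from $\mu^{\otimes\kappa}$. Let $\sigma(z)$ be the first string that minimizes the empirical version of $f_z(q_{z,\sigma})$ on these lists. The summands lie in $[0,2]$. By Hoeffding's maximal inequality, this selection loses at most $2\sqrt{2(|\sigma|+1)/T}$ in expectation relative to the best string. Take $T=\mathrm{poly}(\kappa/\epsilon)$ so that the loss is at most $\epsilon^2/32$.

Combine this with (4) and average over $z$. We can then fix the seeds and validation lists so that the RUM $q(z,\cdot)=q_{z,\sigma(z)}$ satisfies

$$
\|\tilde P-q\|^2\le\|\tilde P-\pi^\circ\|^2+\epsilon^2/16,
$$

where $\pi^\circ$ is a projection of $\tilde P$ onto the convex set of RUMs. For every RUM $\pi'$,

$$
\|\tilde P-\pi'\|^2\ge\|\tilde P-\pi^\circ\|^2+\|\pi^\circ-\pi'\|^2.
$$

Taking $\pi'=q$ gives $\|q-\pi^\circ\|\le\epsilon/4$. Taking $\pi'=\pi$ gives $\|\pi^\circ-\pi\|\le\|P-\pi\|+\epsilon/4$. By Fact 1(c), a RUMnet $\hat\pi$ satisfies $\|\hat\pi-q\|\le\epsilon/4$, and the triangle inequality gives the stated guarantee.

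The size of $\hat\pi$ is polynomial in $W$, $1/\epsilon$, and the size of a circuit for $z\mapsto\sigma(z)$. Without customer attributes, $\sigma$ is a constant, which proves (a). Trying all $2^{|\sigma|}$ strings proves (b). Binary search computes $\sigma(z)$ in polynomial time with an NP oracle, given the circuit of Step 2 and the validation lists. Hence $\sigma(z)$ has a polynomial-size circuit if NP ⊆ P/poly, which is one direction of (c).

**Step 4: The converse in (c).** Suppose that polynomial size always suffices, and take $\kappa=2$. Regard $z\in\{0,1\}^{d_z}$ as a satisfiability instance. By (T1) and Lemma 1, the model $P(z,\cdot)=P_{\Gamma(z)}$ is a VNN of size $\mathrm{poly}(d_z)$, with $d=O(\log d_z)$.

Let $\mathcal Z$ be any nonempty set of satisfiable instances, so that $P$ is a RUM on $\mathcal Z$. Let $\mu_z$ and $\mu$ be uniform, and let $\epsilon=2^{-d}(p_1-p_0)/2$. By assumption, a RUMnet $\hat\pi$ of size $\mathrm{poly}(d_z)$ has $\|\hat\pi-P\|\le\epsilon$.

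Each assortment has probability $4^{-d}$. By Markov's inequality, for at least half of the $z\in\mathcal Z$, the model $\hat\pi(z,\cdot)$ is $2^d\epsilon$-close to $P(z,\cdot)$. For these $z$, it passes the test of $\Gamma(z)$ with probability at least $(p_1+p_0)/2$. On the other hand, a RUMnet defines a RUM at every string $z$, so it passes with probability at most $p_0$ when $z$ is unsatisfiable.

The test has polynomially many equally likely outcomes, so a polynomial-size circuit distinguishes these cases. That circuit accepts no unsatisfiable instance and at least half of $\mathcal Z$. Start with all satisfiable instances and repeat the construction on those not yet accepted. The disjunction of at most $d_z+1$ such circuits decides satisfiability. Hence NP ⊆ P/poly. ∎

### C.3 Proof of Theorem 4

Let $\mu$ attain $I=I(\mathcal D)$, and let $\varrho$ be the density of $\mathcal D$ with respect to $\mu^{\otimes\kappa}$. Since $t\ln(1/t)\le1$ on $[0,1]$, we have $\mathbb E_{\mathcal D}[\max(\ln\varrho,0)]\le I+1$. Let $M=e^{2(I+1)/\epsilon}$. By Markov's inequality, $\varrho>M$ with probability at most $\epsilon/2$ under $\mathcal D$. The Cauchy–Schwarz inequality then gives, for every choice model $\hat\pi$,

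$$
\mathrm{err}_{\mathcal D}(P,\hat\pi)\le\frac\epsilon2+\frac{M\sqrt\kappa}2\,\|\hat\pi-P\|.
$$

Apply Theorem 3(a) with $\pi=P$ and accuracy $\epsilon/(M\sqrt\kappa)$. Since $\kappa\le W$ and $1/\epsilon\le M$, the resulting RUMnet has size $(WM)^{O(1)}$.

For the converse, taking $\mu$ uniform shows that $I(\mathcal D)\le\kappa d\ln2$ for every $\mathcal D$. A bound of the form $W^{O(1)}e^{o(I(\mathcal D))}$ would therefore give RUMnets of size $2^{o(d)}$ for the instances of Theorem 2, a contradiction. ∎
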